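# HIGHER-ORDER EXPANSIONS OF MOREAU ENVELOPES OF PROX-REGULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poliquin and Rockafellar proved that the Moreau envelope of a prox-regular function has a second-order expansion exactly when the function is twice epi-differentiable. We determine how far this equivalence extends to higher orders, for prox-regular, prox-bounded functions on $\mathbb R^n$ and small envelope parameters. The expansions considered have a second-order term, further continuous homogeneous terms with degrees in a finite set $J\subset(2,m]$, and a remainder $o(|z|^m)$. If all degrees in $J$ exceed $1+m/2$, such an expansion is equivalent to an epi-differentiability property of the function that does not involve the parameter. For every other pair $(J,m)$ there is a convex function on the plane whose envelope has the expansion for exactly one parameter value. With integer degrees, the equivalence thus extends to all real orders $m<4$ and to no others. Expansions with polynomial terms are characterized at every order.

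**Keywords.** Moreau envelopes, prox-regularity, higher-order epi-derivatives, parabolic derivatives, Taylor expansions, proximal mappings.

## 1. Introduction

A proper, lower semicontinuous (l.s.c.) function $f:\mathbb R^n\to\overline{\mathbb R}$ that carries both the objective and the constraints of an optimization problem is seldom smooth. Its Moreau envelopes and proximal mappings,
$$e_\lambda f(z)=\inf_x\Big\{f(x)+\frac1{2\lambda}|x-z|^2\Big\},\qquad P_\lambda f(z)=\operatorname*{argmin}_x\Big\{f(x)+\frac1{2\lambda}|x-z|^2\Big\},\tag{1.1}$$
behave much better. One would like to know which local approximations they admit, and how to recognize these from $f$.

At second order the answer is due to Poliquin and Rockafellar [18](Thm. 3.5), who built on work of Lemaréchal and Sagastizábal [15]. If $f$ is prox-regular at a minimizer and $\lambda$ is small, then $e_\lambda f$ has a second-order expansion there if and only if $f$ is twice epi-differentiable. The second-order term need not be quadratic, and the condition on $f$ does not mention $\lambda$. Versions at points other than minimizers appear in [20](Exercise 13.45) and [13], infinite-dimensional counterparts in [6], [8], [10], and developments of the strict theory in [11].

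All of this concerns order two. The higher-order results known to us start from a smooth structure, such as a smooth boundary [12], a smooth function [17](Thm. 3.12), or an active manifold with a nondegenerate subgradient [9]. There are also remainder estimates and counterexamples for particular projections [21], [7], and general estimates between envelopes and epigraphical distances [3]. We know of no necessary and sufficient condition on a nonsmooth function for its envelope to have even a third-order expansion.

The following terminology will be used. "Homogeneous" always means positively homogeneous.

**Definition 1.1.** *Let $m\ge2$ be real, and let $J$ be a finite, possibly empty subset of $(2,m]$.*

(a) *A function $e$ has an expansion of type $(J,m)$ at $0$ if*
$$e(z)=d_2(z)+\sum_{j\in J}d_j(z)+o(|z|^m)\tag{1.2}$$
*with each $d_j$ continuous and homogeneous of degree $j$. When $J$ consists of all the integers in $(2,m]$, we speak of an expansion of order $m$.*

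(b) *The type $(J,m)$ is subcritical if $j>1+m/2$ for every $j\in J$.*

(c) *A function or mapping has a Taylor expansion of order $m$ at $0$ if it differs from a polynomial one by $o(|z|^m)$.*

Expansions of order $m$ are subcritical exactly when $m<4$. In what follows $f$ is prox-regular and prox-bounded, $\lambda$ is small, and the reference point is normalized as in Section 2.

The main result, Theorem 3.3, says that for every subcritical type, $e_\lambda f$ has an expansion if and only if $f$ is epi-differentiable of that type. The higher-order epi-derivatives are functions on the graph of the subgradient mapping of the second epi-derivative, and they give the terms $d_j$ for all small $\lambda$ at once. The type $(\emptyset,2)$ is the case treated in [18]. At order three the condition can be tested along parabolas. A chain rule shows that it holds in nondegenerate nonlinear and semidefinite programming with $\mathcal C^4$ data, without strict complementarity.

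Section 4 shows that the range is exact. For each type that is not subcritical, the existence of the expansion can depend on $\lambda$, even for convex $f$. Taylor expansions escape this obstruction, and we characterize them at every order. One part of the second-order theory does not carry over. An expansion with remainder $o(|z|^m)$ yields the remainder $o(|z|^{m/2})$ in the first-order expansion of $P_\lambda f$, but for $m>2$ the converse fails.

Several classical ideas enter the proofs: Minty's parameterization, perturbed minimization in the manner of Ekeland and Borwein–Preiss, Landau's interpolation inequality, Richardson extrapolation, and generating functions of Lagrangian manifolds [2]. Expanding an epi-limit beyond its first term is in the spirit of [1], and parabolic difference quotients go back to [4].

## 2. Prox-Regularity and Contact

We write $\partial f$ for the limiting subgradient mapping and $B(z,\beta)$ for a closed ball. A function is $\mathcal C^{1+}$ if its gradient is locally Lipschitz continuous, and prox-bounded if it has a quadratic minorant.

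To study $f$ at $\bar x$ for $\bar v\in\partial f(\bar x)$, we replace it by $x\mapsto f(\bar x+x)-f(\bar x)-\langle\bar v,x\rangle$. The new envelope differs from $z\mapsto e_\lambda f(\bar x+\lambda\bar v+z)$ by an affine function. Properties "at $\bar x$ for $\bar v$" refer to this normalized function.

**Definition 2.1.** *A proper, l.s.c. function $f$ satisfies* (S) *with constant $r>0$ if $f(0)=0$, $f\ge-\frac r2|\cdot|^2$, and there is $\varepsilon>0$ such that*
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2$$
*for all $|x'|<\varepsilon$ and all $(x,v)$ in the set*
$$G_f=\{(x,v)\mid v\in\partial f(x),\ |x|<\varepsilon,\ |v|<\varepsilon,\ |f(x)|<\varepsilon\}.$$

The local inequality is prox-regularity [19]. Every prox-bounded function that is prox-regular at $\bar x$ for $\bar v$ satisfies (S) for some $r$ after normalization. For convex functions, any $r>0$ will do.

The next two theorems are stated in [18] for minimizers. They hold under (S) because $f+\frac r2|\cdot|^2$ is minimized at $0$ and is prox-regular there with arbitrarily small constant, while
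$$e_\lambda f(z)=e_{\lambda/(1-\lambda r)}\big(f+\tfrac r2|\cdot|^2\big)\Big(\frac z{1-\lambda r}\Big)-\frac{r|z|^2}{2(1-\lambda r)}.$$

**Theorem 2.2** [18](Thm. 2.4), [19]**.** *Let $f$ satisfy* (S) *and let $\lambda\in(0,1/r)$. Near $0$, the mapping $P_\lambda f$ is single-valued, monotone and Lipschitz continuous, and $e_\lambda f$ is $\mathcal C^{1+}$ with $\nabla e_\lambda f=\lambda^{-1}(I-P_\lambda f)$. Both vanish at $0$. The mapping $z\mapsto(P_\lambda f(z),\nabla e_\lambda f(z))$ is a bi-Lipschitz parameterization of $G_f$ around the origin, with inverse $(x,v)\mapsto x+\lambda v$.*

A function $f$ satisfying (S) is *twice epi-differentiable* if the functions $\xi\mapsto t^{-2}f(t\xi)$ epi-converge as $t\searrow0$. We denote the limit by $h$, so that $h=\frac12f''_{0,0}$, and we put $\Gamma=\operatorname{gph}\partial h$. The function $h$ is *generalized quadratic* if it is a quadratic form on a subspace and $\infty$ elsewhere.

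**Theorem 2.3** [18](Thms. 3.5, 3.8 and proof of Thm. 4.2)**.** *Let $f$ satisfy* (S) *and let $\lambda\in(0,1/r)$. Then $f$ is twice epi-differentiable if and only if $e_\lambda f$ has an expansion of order $2$. In that case $h+\frac r2|\cdot|^2$ is convex, and*
$$e_\lambda f(z)=e_\lambda h(z)+o(|z|^2),\qquad P_\lambda f(z)=P_\lambda h(z)+o(|z|).$$
*Moreover, $e_\lambda h$ is a quadratic form if and only if $h$ is generalized quadratic.*

In this case $h$ itself satisfies (S), and $G_h$ agrees with the closed cone $\Gamma$ near the origin. The mapping $(\xi,\eta)\mapsto\xi+\lambda\eta$ is a homogeneous, bi-Lipschitz bijection of $\Gamma$ onto $\mathbb R^n$.

We now introduce a way of comparing two functions to higher order that makes no reference to envelopes.

**Definition 2.4.** *Let $m>2$.*

(a) *A real function $\omega$ on a subset of a Euclidean space is $m$-steady if $\omega(y_k')-\omega(y_k)=o(|y_k|^m)$ whenever $y_k\to0$ and $y_k'-y_k=O(|y_k|^{m/2})$ in that set.*

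(b) *Let $f$ and $g$ satisfy* (S)*, and for $y=(\xi,\eta)\in G_g$ put*
$$E(x;y)=f(x)-g(\xi)-\langle\eta,x-\xi\rangle.$$
*We say that $f$ has contact of order $m$ with $g$, with correction $\omega:G_g\to\mathbb R$, if the following holds for each sequence of nonzero $y_k=(\xi_k,\eta_k)\to0$ in $G_g$. The quotients*
$$\big[E(x_k;y_k)-\omega(y_k)\big]\big/|y_k|^m\tag{2.1}$$
*have nonnegative lower limit for every sequence $x_k=\xi_k+o(|y_k|^{m/2})$, and they tend to $0$ for at least one such sequence.*

Contact prescribes an epi-limit at a single point, namely at $w=0$ after the substitution $x=\xi_k+|y_k|^{m/2}w$.

Steadiness is preserved by bi-Lipschitz changes of variables that fix the origin, and by adding terms $o(|y|^m)$. On a closed cone, a continuous homogeneous function of degree $m$ is $m$-steady. So is a locally Lipschitz homogeneous function of degree $j>1+m/2$.

**Lemma 2.5.** *Let $m>2$. A function $D$ that is $\mathcal C^{1+}$ near $0$ is $m$-steady if and only if $\nabla D(z)=o(|z|^{m/2})$. In particular, this holds if $D(z)=o(|z|^m)$.*

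**Proof.** Sufficiency follows from the mean value theorem. For necessity, let $L$ be a Lipschitz constant for $\nabla D$, fix $\kappa>0$, and move from $z$ a distance $\kappa|z|^{m/2}$ in the direction of $\nabla D(z)$. This gives
$$\kappa|z|^{m/2}|\nabla D(z)|\le o(|z|^m)+\tfrac L2\kappa^2|z|^m.$$
Divide by $\kappa|z|^m$, let $z\to0$, and then let $\kappa\searrow0$. ∎

Fix $f$ and $g$ satisfying (S) with the same $r$, and fix $\lambda\in(0,1/r)$. For $z$ near $0$ write
$$P=P_\lambda f,\quad Q=P_\lambda g,\quad D=e_\lambda f-e_\lambda g,\quad y(z)=(Q(z),\nabla e_\lambda g(z)),\quad E_z=E(\cdot\,;y(z)).$$
Expanding the square gives
$$\Phi(z,x):=f(x)+\frac1{2\lambda}|x-z|^2-e_\lambda g(z)=E_z(x)+\frac1{2\lambda}|x-Q(z)|^2.\tag{2.2}$$
Consequently
$$D(z)=\min_x\Phi(z,x)=\Phi(z,P(z)),\qquad\lambda\nabla D=Q-P.\tag{2.3}$$

The difficulty is that contact gives information only very close to $Q(z)$, and $P(z)$ is not known beforehand to lie there. The next lemma overcomes this by moving $z$.

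**Lemma 2.6.** *The following hold whenever $|z|$, $|c|$, $\alpha>0$ and $\beta>0$ are below a threshold depending only on $f$, $g$ and $\lambda$.*

(a) *Let $\beta=4\rho+12\lambda\alpha/\rho$ with $\rho>0$. Suppose that, for every $z'\in B(z,\beta)$, one has $E_{z'}\ge c-\alpha$ throughout $B(Q(z'),6\rho)$ and $E_{z'}\le c+\alpha$ somewhere in $B(Q(z'),\rho)$. Then*
$$c-\alpha\le D(z)\le c+\alpha+\rho^2/2\lambda.$$

(b) *Suppose that $|D-c|\le\alpha$ on $B(z,\beta)$. Then $E_z\ge c-\alpha-\frac1{2\lambda}|\cdot-Q(z)|^2$ everywhere, and $E_z\le c+\alpha$ somewhere in $B(Q(z),6\lambda\alpha/\beta)$.*

**Proof.** (a) The upper bound follows from (2.2) and (2.3). For the lower bound, put $x=P(z)$, let $z'$ minimize $\Phi(\cdot,x)$ over $B(z,\beta)$, and write $y(z')=(\xi',\eta')$. The gradient of $\Phi(\cdot,x)$ at $z'$ is $(\xi'-x)/\lambda$. Hence $x-\xi'$ is normal to the ball at $z'$, that is,
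$$\langle x-\xi',z'-z\rangle=\beta|x-\xi'|.\tag{2.4}$$

Choose $x_0\in B(\xi',\rho)$ with $E_{z'}(x_0)\le c+\alpha$, and let $x'$ minimize $E_{z'}+3\alpha\rho^{-2}|\cdot-x_0|^2$ over $B(x_0,\rho)$. Since $E_{z'}\ge c-\alpha$ on this ball, we have $3\alpha\rho^{-2}|x'-x_0|^2\le2\alpha$, so $x'$ is an interior point. Therefore
$$v':=\eta'-6\alpha\rho^{-2}(x'-x_0)\in\partial f(x'),\qquad|x'-\xi'|\le2\rho,\qquad|v'-\eta'|\le6\alpha/\rho.$$
Also $|E_{z'}(x')-c|\le\alpha$, and $g(\xi')=e_\lambda g(z')-\frac\lambda2|\eta'|^2$ is small. Thus $x'$, $v'$ and $f(x')$ are all small. By Theorem 2.2, $x'=P(z'')$ for $z''=x'+\lambda v'$, and $|z''-z'|\le\beta/2$.

Monotonicity of $P$ and (2.4) now give
$$\begin{aligned}0\le\langle x'-x,z''-z\rangle&=\langle\xi'-x,z'-z\rangle+\langle\xi'-x,z''-z'\rangle+\langle x'-\xi',z''-z\rangle\\&\le-\beta|x-\xi'|+\tfrac12\beta|x-\xi'|+3\rho\beta.\end{aligned}$$
So $|x-\xi'|\le6\rho$, and the hypothesis at $z'$ applies to $x$:
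$$D(z)=\Phi(z,x)\ge\Phi(z',x)\ge E_{z'}(x)\ge c-\alpha.$$

(b) The first claim follows from (2.2) and (2.3). For the second, put $\xi=Q(z)$ and
$$\Psi(z')=g(\xi)+\frac1{2\lambda}|\xi-z'|^2-e_\lambda f(z').$$
Then $\Psi\ge-D\ge-c-\alpha$ on $B(z,\beta)$, while $\Psi(z)=-D(z)\le-c+\alpha$. Hence $\Psi+3\alpha\beta^{-2}|\cdot-z|^2$ attains its minimum over $B(z,\beta)$ at an interior point $z'$. With $x=P(z')$, stationarity reads
$$x-\xi=6\lambda\alpha\beta^{-2}(z-z').$$
Thus $|x-\xi|\le6\lambda\alpha/\beta$, and
$$c+\alpha\ge-\Psi(z')=E_z(x)+\frac1{2\lambda}|x-\xi|^2+\frac1\lambda\langle x-\xi,z-z'\rangle\ge E_z(x).\qquad∎$$

**Theorem 2.7.** *Let $f$ and $g$ satisfy* (S) *with constant $r$, let $\lambda\in(0,1/r)$, and let $m>2$. Let $\omega$ be an $m$-steady function on $G_g$ that tends to $0$ at the origin. Then the following are equivalent:*

(a) *$f$ has contact of order $m$ with $g$, with correction $\omega$;*

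(b) *$e_\lambda f(z)=e_\lambda g(z)+\omega(y(z))+o(|z|^m)$.*

*Either one implies $P_\lambda f(z)=P_\lambda g(z)+o(|z|^{m/2})$.*

**Proof.** Put $a(z)=\omega(y(z))$ and $s=|z|$. By Theorem 2.2, $a$ is $m$-steady, and $|y(z)|/s$ is bounded above and away from zero.

Assume (a) and fix $\delta\in(0,1)$. The first requirement on (2.1) provides $\kappa\in(0,\delta)$ such that, for all small $z'\ne0$,
$$E_{z'}\ge a(z')-\delta|z'|^m\quad\text{on }B\big(Q(z'),7\kappa|z'|^{m/2}\big).$$
By the second, $E_{z'}\le a(z')+\delta|z'|^m$ somewhere in $B(Q(z'),\frac12\kappa|z'|^{m/2})$ for all small $z'\neq0$.

In Lemma 2.6(a) take $c=a(z)$, $\rho=\kappa s^{m/2}$ and $\alpha=2\delta s^m$. Then $\beta$ is a constant multiple of $s^{m/2}$. Uniformly in $z'\in B(z,\beta)$ we therefore have $|z'|/s\to1$ and $a(z')=c+o(s^m)$. The lemma applies for small $s$ and gives
$$|D(z)-a(z)|\le(2\delta+\delta^2/2\lambda)s^m.$$
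Since $\delta$ was arbitrary, (b) follows.

Assume (b). By steadiness, the hypothesis of Lemma 2.6(b) holds with $c=a(z)$, $\beta=s^{m/2}$ and some positive $\alpha=o(s^m)$. Its two conclusions give the two requirements on (2.1), because $\alpha/\beta=o(s^{m/2})$.

Finally, (b) makes $D$ steady, so the last assertion follows from Lemma 2.5 and (2.3). ∎

## 3. Subcritical Expansions

From here through the end of this section, the comparison function is $g=h$.

**Definition 3.1.** *Let $f$ satisfy* (S)*. For $m>2$, we call $f$ epi-differentiable of type $(J,m)$ if it is twice epi-differentiable and has contact of order $m$ with $h$, with an $m$-steady correction*
$$\omega=\sum_{j\in J}\omega_j,\qquad\omega_j:\Gamma\to\mathbb R\ \text{ continuous and homogeneous of degree }j.$$
*Epi-differentiability of type $(\emptyset,2)$ means twice epi-differentiability. When $J$ consists of all the integers in $(2,m]$, we call $f$ epi-differentiable of order $m$.*

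Steadiness is automatic when $J\subset\{m\}$, and in particular at all orders $m\le3$.

The dependence of $\omega_j$ on the subgradient is essential. For $f(x)=|x|^{3/2}$ on $\mathbb R$, the function $h$ is the indicator of $\{0\}$ and $\Gamma=\{0\}\times\mathbb R$. Minimizing $E(x;(0,\eta))=|x|^{3/2}-\eta x$ shows that $f$ is epi-differentiable of order $3$ with $\omega_3(0,\eta)=-\frac4{27}|\eta|^3$.

Definition 1.1 asks only for continuous terms. In the subcritical range, steadiness comes free.

**Lemma 3.2.** *Let $(J,m)$ be subcritical with $m>2$. Suppose that $D$ is $\mathcal C^{1+}$ near $0$ and $D=\sum_{j\in J}d_j+o(|z|^m)$, with $d_j$ homogeneous of degree $j$. Then $\nabla D(z)=o(|z|^{m/2})$.*

**Proof.** We use induction on the size of $J$. The case $J=\emptyset$ is Lemma 2.5. Otherwise choose $j\in J$ and put
$$(L_jD)(z)=D(z)-2^{-j}D(2z).\tag{3.1}$$
This function satisfies the hypothesis with $J\setminus\{j\}$ in place of $J$. Hence
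$$\nabla D(z)=2^{1-j}\nabla D(2z)+o(|z|^{m/2}).$$
The function $N(t)=t^{-m/2}\max_{|z|=t}|\nabla D(z)|$ is continuous for small $t>0$, and it satisfies
$$N(t)\le2^{1+m/2-j}N(2t)+o(1).$$
The factor $2^{1+m/2-j}$ is less than $1$. Iteration shows that $N$ is bounded near $0$, and taking upper limits then gives $N(t)\to0$. ∎

**Theorem 3.3.** *Let $f$ satisfy* (S)*, let $\lambda\in(0,1/r)$, and let $(J,m)$ be subcritical. Then the following are equivalent:*

(a) *$f$ is epi-differentiable of type $(J,m)$;*

(b) *$e_\lambda f$ is epi-differentiable of type $(J,m)$;*

(c) *$e_\lambda f$ has an expansion of type $(J,m)$ at $0$;*

(d) *$e_\mu f$ has an expansion of type $(J,m)$ at $0$ for every $\mu\in(0,1/r)$.*

*When they hold, the terms of the expansion of $e_\lambda f$ are given by*
$$d_2=e_\lambda h,\qquad d_j(\xi+\lambda\eta)=\omega_j(\xi,\eta)\quad\text{for }(\xi,\eta)\in\Gamma,\ j\in J,\tag{3.2}$$
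*and*
$$P_\lambda f(z)=P_\lambda h(z)+o(|z|^{m/2}).\tag{3.3}$$
*In particular, this applies to expansions of order $m$ for every real $m\in[2,4)$.*

**Proof.** For $m=2$, the equivalence of (a) and (c) and the formulas are Theorem 2.3. Let $m>2$. If (a) holds, Theorem 2.7 with $g=h$ gives (c), (3.2) and (3.3), since $z\mapsto y(z)$ is continuous and homogeneous.

Suppose (c) holds. By Theorem 2.3, $f$ is twice epi-differentiable and $d_2=e_\lambda h$. The function $D=e_\lambda f-e_\lambda h$ is $\mathcal C^{1+}$ near $0$, so it is $m$-steady by Lemmas 3.2 and 2.5. Hence $\sum_{j\in J}d_j$ is $m$-steady. Define $\omega_j$ by (3.2). Then $\omega=\sum_{j\in J}\omega_j$ is $m$-steady on $\Gamma$, and Theorem 2.7 gives (a).

Since (a) does not involve $\lambda$, it is also equivalent to (d). Finally, $e_\lambda f$ is continuous, is $\mathcal C^{1+}$ near $0$, and is bounded below by $-\frac r{2(1-\lambda r)}|\cdot|^2$. So it satisfies (S) with some constant. For small $\tau>0$ we have $e_\tau(e_\lambda f)=e_{\lambda+\tau}f$. By the equivalence already proved, (a) and (b) both amount to an expansion of this function of type $(J,m)$. ∎

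**Corollary 3.4.** *Let $f$ be proper, l.s.c. and convex, let $\bar v\in\partial f(\bar x)$, and let $(J,m)$ be subcritical. Then $f$ is epi-differentiable of type $(J,m)$ at $\bar x$ for $\bar v$ if and only if its conjugate $f^*$ is so at $\bar v$ for $\bar x$.*

**Proof.** The two normalized functions are conjugate to each other, so their envelopes with $\lambda=1$ add up to $\frac12|\cdot|^2$ [16]. ∎

When $J=\{m\}$, it is enough to examine $f$ at the much smaller distance $O(|y|^{m-1})$ from $\xi$.

**Theorem 3.5.** *Let $f$ satisfy* (S) *and be twice epi-differentiable. Let $m>2$, and let $\omega:\Gamma\to\mathbb R$ be continuous and homogeneous of degree $m$. Then the following are equivalent:*

(a) *$f$ is epi-differentiable of type $(\{m\},m)$ with correction $\omega$;*

(b) *with $y=(\xi,\eta)$ ranging over $\Gamma\setminus\{0\}$,*
$$\lim_{R\to\infty}\ \limsup_{y\to0}\ |y|^{-m}\Big|\min_{|x-\xi|\le R|y|^{m-1}}E(x;y)-\omega(y)\Big|=0.$$

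*When $m=3$ and these hold, every nonzero $(\xi,\eta)\in\Gamma$ satisfies*
$$\omega(\xi,\eta)=\inf_w\Big\{\liminf_{t\searrow0,\ w'\to w}\frac{f(t\xi+t^2w')-t^2h(\xi)}{t^3}-\langle\eta,w\rangle\Big\}.\tag{3.4}$$

**Proof.** Fix $\lambda\in(0,1/r)$ and put $a(z)=\omega(y(z))$, $s=|z|$. By Theorem 2.7, (a) means that $D=a+o(s^m)$. The minimum in (b) is monotone in $R$, so $|y|$ may be replaced there by $s$. Given $\delta>0$, choose $\sigma\in(0,\frac12)$ so small that
$$|a(z')-a(z)|\le\tfrac12\delta s^m,\qquad\tfrac12s^m\le|z'|^m\le\tfrac32s^m\qquad\text{for }z'\in B(z,\sigma s).$$

If (a) holds, Lemma 2.6(b) applies for small $s$ with $c=a(z)$, $\alpha=\delta s^m$ and $\beta=\sigma s$. For each $R\ge6\lambda\delta/\sigma$, it places the minimum of $E_z$ over $B(Q(z),Rs^{m-1})$ within $\delta s^m+O(s^{2m-2})$ of $a(z)$. Since $2m-2>m$, we obtain (b).

If (b) holds, take $c=a(z)$, $\alpha=2\delta s^m$ and $\rho=Rs^{m-1}$ in Lemma 2.6(a). Then $\beta=(24\lambda\delta/R+o(1))s$. For large fixed $R$ and small $s$ we have $\beta\le\sigma s$. The hypotheses of the lemma then follow from (b) at the points $z'$, used with $R/2$ and $12R$ in place of $R$. Hence $|D(z)-a(z)|\le2\delta s^m+O(s^{2m-2})$, which gives (a).

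For (3.4), apply (b) along $y=t(\xi,\eta)$ and put $x=t\xi+t^2w$. The lower limit, as $t\searrow0$, of the minimum of $t^{-3}E$ over a closed ball of vectors $w$ lies between the infima of the expression in braces over that ball and over its interior. Let the radius tend to $\infty$. ∎

The intrinsic condition lends itself to calculus.

**Theorem 3.6.** *Let $f$ be proper, l.s.c. and prox-bounded, with $f=f_0+\varphi\circ F$ near $\bar x$. Assume that $f_0$ and $F$ are $\mathcal C^4$, that $\nabla F(\bar x)$ is surjective, and that $\varphi$ is proper, l.s.c. and convex. Let $\bar u\in\partial\varphi(F(\bar x))$, $\bar v=\nabla f_0(\bar x)+\nabla F(\bar x)^*\bar u$, and $2<m<4$. If $\varphi$ is epi-differentiable of order $m$ at $F(\bar x)$ for $\bar u$, then $f$ is epi-differentiable of order $m$ at $\bar x$ for $\bar v$.*

**Proof.** The function $f$ is strongly amenable at $\bar x$, hence prox-regular there [19]. After transferring $\langle\bar u,F\rangle$ to $f_0$ and normalizing, we have $\bar x=0$, $\bar u=0$, $\varphi(0)=0$, and
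$$f_0(x)=p_2(x)+p_3(x)+O(|x|^4),\qquad F(x)=Ax+F_2(x)+O(|x|^3),$$
where subscripts indicate the degrees of homogeneous polynomials. Since $A$ is surjective, for small $\xi$ and $u$ the equation $F(x)=u$ has a solution with
$$|x-\xi|\le C|u-F(\xi)|.\tag{3.5}$$

Let $\tilde h,\tilde\omega,\tilde E$ be the objects associated with $\varphi$. We have $t^{-2}f_0(t\xi)\to p_2(\xi)$ and $t^{-1}F(t\xi)\to A\xi$ locally uniformly, and (3.5) lifts recovery sequences from $\varphi$ to $f$. So $f$ is twice epi-differentiable with $h=p_2+\tilde h\circ A$. The elements of $\Gamma$ are therefore the pairs
$$y=(\xi,\nabla p_2(\xi)+A^*\zeta)\quad\text{with}\quad\tilde y:=(A\xi,\zeta)\in\operatorname{gph}\partial\tilde h,$$
and $\tilde y$ depends linearly on $y$.

Put $s=|y|$. If $x=\xi+o(s^{m/2})$, then $F(x)=A\xi+o(s^{m/2})$ because $m<4$. Furthermore,
$$\begin{aligned}E(x;y)&=\tilde E(F(x);\tilde y)+\langle\zeta,F(x)-Ax\rangle+p_2(x-\xi)+p_3(x)+O(s^4)\\&=\tilde E(F(x);\tilde y)+\langle\zeta,F_2(\xi)\rangle+p_3(\xi)+o(s^m).\end{aligned}$$
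Theorem 3.3 for $\varphi$ with $\lambda=1$, together with (2.2) and (2.3), gives
$$\tilde E(u;\tilde y)\ge\tilde\omega(\tilde y)-\tfrac12|u-A\xi|^2-o(s^m)\quad\text{uniformly in }u.$$
By the contact property of $\varphi$, there is $u=A\xi+o(s^{m/2})$ with $\tilde E(u;\tilde y)=\tilde\omega(\tilde y)+o(s^m)$; take $u=0$ if $\tilde y=0$. By (3.5), this $u$ equals $F(x)$ for some $x=\xi+o(s^{m/2})$. Thus $f$ has contact of order $m$ with $h$, with correction
$$\omega(y)=\tilde\omega(A\xi,\zeta)+\langle\zeta,F_2(\xi)\rangle+p_3(\xi).\tag{3.6}$$

If $m<3$, this is $o(s^m)$ and may be replaced by $0$. If $m\ge3$, it is continuous and homogeneous of degree $3$, and its polynomial part is steady. Its first term equals $\tilde D(A\xi+\zeta)+o(s^m)$, where $\tilde D=e_1\varphi-e_1\tilde h$ has gradient $o(|z|^{m/2})$ by (3.3). So that term is steady in $y$ as well. ∎

**Corollary 3.7.** *In the setting of Theorem 3.6, suppose that $\varphi$ is piecewise linear-quadratic, or that $\varphi$ is the indicator of a positive semidefinite cone $S^p_+$ and $F(\bar x)=0$. Then, for all small $\lambda$, the normalized envelope of $f$ has an expansion of every order $m<4$.*

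**Proof.** In the first case $P_1\varphi$ is piecewise affine [20](Prop. 12.30). The normalized envelope of $\varphi$ is then homogeneous of degree $2$ near $0$, so Theorems 3.3 and 3.6 apply.

In the second case, note that the indicator of any closed convex cone has homogeneous envelopes. It is therefore epi-differentiable of order $m$ at $0$ for $0$. Near any of its points $\bar u$, the cone $-S^p_+$ is the inverse image of a closed convex cone under a $\mathcal C^\infty$ submersion that vanishes at $\bar u$ [5](Example 3.140). By Theorem 3.6, its indicator is epi-differentiable of order $m$ at $\bar u$ for $0$. By Corollary 3.4, the same holds for $\varphi$ at $0$ for $\bar u$. Now apply Theorems 3.6 and 3.3. ∎

The first case includes nonlinear programs with $\mathcal C^4$ data and linearly independent active constraint gradients. Through the reduction just cited, the second includes semidefinite programs with $\mathcal C^4$ data and nondegenerate constraints.

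## 4. Expansions Beyond the Threshold

Outside the subcritical range, an expansion rules out kinks in its low-degree terms. The property obtained is smoothness in the sense of Zygmund.

**Lemma 4.1.** *Suppose that $e$ is $\mathcal C^{1+}$ near $0$ and has an expansion of type $(J,m)$. If $j\in J$ and $j\le1+m/2$, then for all $z$ and $w$,*
$$\Delta(\sigma):=d_j(z+\sigma w)+d_j(z-\sigma w)-2d_j(z)=o(\sigma)\quad\text{as }\sigma\searrow0.$$

**Proof.** Apply to $e$ the operators $L_i$ of (3.1) for all $i\in J\cup\{2\}$ other than $j$. The result is a $\mathcal C^{1+}$ function of the form $c\,d_j+o(|\cdot|^m)$ with $c\ne0$. Taking its second difference at $tz$ with increment $t\sigma w$, we get
$$|c|\,t^j|\Delta(\sigma)|\le Ct^2\sigma^2+o(t^m)\quad\text{uniformly for }\sigma\le1.$$
Fix $\kappa>0$ and choose $t$ so that $\sigma=\kappa t^{j-2}$. Then $|c\,\Delta(\sigma)|/\sigma\le C\kappa+o(t^{m+2-2j})$. The exponent is nonnegative and $\kappa$ is arbitrary, so the claim follows. ∎

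**Theorem 4.2.** *Suppose that $(J,m)$ is not subcritical, and let $\lambda>0$. There is a proper, l.s.c., convex function $f$ on $\mathbb R^2$ with $\min f=f(0)=0$ such that, for $\mu>0$, the envelope $e_\mu f$ has an expansion of type $(J,m)$ at $0$ if and only if $\mu=\lambda$.*

**Proof.** Since $e_\mu(f/\lambda)=\lambda^{-1}e_{\mu/\lambda}f$, we may assume $\lambda=1$. Choose $j\in J$ with $j\le1+m/2$, and let
$$d_2(z)=\tfrac18|z|^2+\tfrac18\max\{z_2,0\}^2,\qquad d_j(z)=|z|^{j-1}z_2.$$
Let $\chi$ be smooth, compactly supported, and equal to $1$ near $0$. The function $z\mapsto\chi(z/\delta)d_j(z)$ is $\mathcal C^2$, and its Hessian is $O(\delta^{j-2})$ uniformly. For small $\delta$, therefore, both $e=d_2+\chi(\cdot/\delta)d_j$ and $\frac12|\cdot|^2-e$ are convex.

By Moreau's characterization of envelopes [16], $e=e_1f$ for the convex function $f=(\frac12|\cdot|^2-e)^*-\frac12|\cdot|^2$. Like $e$, this function has minimum value $0$ at the origin. Near $0$ we have $e_1f=d_2+d_j$, which is an expansion of type $(J,m)$.

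The type $(\{j\},j)$ is subcritical. By Theorem 3.3, every $e_\mu f$ has an expansion of that type. By (3.2), its term of degree $j$ is $u\mapsto d_j(z)$, where $u=z+(\mu-1)\nabla d_2(z)$. Explicitly,
$$z_1=\frac{4u_1}{\mu+3},\qquad z_2=\frac{2u_2}{\mu+1}\ \text{ if }u_2\ge0,\qquad z_2=\frac{4u_2}{\mu+3}\ \text{ if }u_2\le0.$$
At $u=(1,0)$, the right and left derivatives of this term with respect to $u_2$ are
$$\Big(\frac4{\mu+3}\Big)^{j-1}\frac2{\mu+1}\qquad\text{and}\qquad\Big(\frac4{\mu+3}\Big)^{j-1}\frac4{\mu+3}.$$
They differ unless $\mu=1$. Comparison along rays shows that an expansion of $e_\mu f$ of type $(J,m)$ would have the same term of degree $j$. Lemma 4.1 excludes this for $\mu\ne1$. ∎

So for these types, no property of $f$ that is independent of the parameter can characterize the expansion. Three further examples mark the limits of Section 3.

First, Corollary 3.7 stops short of order four. For the indicator of $\{x\in\mathbb R^2\mid x_2\ge x_1^2\}$ at the origin, (3.6) gives $d_3(z)=\lambda^{-1}z_1^2\max\{-z_2,0\}$. By Lemma 4.1, none of its envelopes has an expansion of order $4$.

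Second, the exponent in (3.3) cannot be increased. Let $f(x)=\max\{x_1^2,|x_2|^k\}$ with $k>2$. Then $h(x)=x_1^2$ and $0\le e_\lambda f-e_\lambda h\le|z|^k$, so (1.2) holds for every $m<k$. Take $x=(\frac12t^{k/2},t)$ and $z=x+\lambda\nabla f(x)$, so that $|z|/t\to1$ as $t\searrow0$. The first coordinates of $P_\lambda f(z)$ and $P_\lambda h(z)$ are $z_1$ and $z_1/(1+2\lambda)$, and they differ by a positive multiple of $t^{k/2}$. Since $k$ may be arbitrarily close to $m$, the exponent $m/2$ is optimal.

For $k=3$, this function violates (3.3) with $m=3$, so its envelopes have no expansion of order $3$. Yet it is a maximum of three polynomials. Thus full amenability, which suffices at order two [18](Cor. 3.6), does not suffice at order three.

Third, (3.3) does not imply the conditions of Theorem 3.3 when $m>2$. For $f(x)=|x|^k$ with $1+m/2<k<m$ and $k\notin J$, the remainder in (3.3) is $O(|z|^{k-1})$. But $e_\lambda f(z)/|z|^k\to1$, so there is no expansion of type $(J,m)$.

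Polynomial terms have no kinks, and for them a characterization is available at every order. It involves a partial Legendre transform along $G_f$, akin to the $\mathcal U$-Lagrangian of [14] but with the subgradient treated as a variable. Subscripts $U$ and $V$ denote orthogonal projections.

**Theorem 4.3.** *Let $f$ satisfy* (S)*, let $\lambda\in(0,1/r)$, and let $m>2$. Then the following are equivalent:*

(a) *$f$ is twice epi-differentiable, $h$ is generalized quadratic, and, with $U=\operatorname{dom}h$ and $V=U^\perp$, there is a polynomial $\pi$ on $\mathbb R^n$ such that*
$$f(x)-\langle v_V,x_V\rangle=\pi(x_U+v_V)+o(|(x,v)|^m)\quad\text{as }(x,v)\to0\text{ in }G_f;$$

(b) *$e_\lambda f$ has a Taylor expansion of order $m$ at $0$;*

(c) *$e_\mu f$ has a Taylor expansion of order $m$ at $0$ for every $\mu\in(0,1/r)$.*

**Proof.** It suffices to show that (a) and (b) are equivalent. Under either one, Theorem 2.3 tells us that $f$ is twice epi-differentiable and that $h(\xi)=\frac12\langle\xi,H\xi\rangle$ on a subspace $U=\operatorname{dom}h$, with $H:U\to U$ symmetric. Then $\Gamma=\{(\xi,\eta)\mid\xi\in U,\ \eta_U=H\xi\}$. The linear mappings
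$$Z(\xi,\eta)=\xi+\lambda\eta,\qquad Y(\xi,\eta)=\xi_U+\eta_V$$
both take $\Gamma$ bijectively onto $\mathbb R^n$. We parameterize $G_f$ near the origin by $(x,v)=(P_\lambda f(z),\nabla e_\lambda f(z))$.

We first construct a $\mathcal C^\infty$ manifold $M\subset\mathbb R^n\times\mathbb R^n$ through $0$, with tangent space $\Gamma$ there. We also construct a $\mathcal C^\infty$ function $\gamma$ on $M$ with $\gamma(0)=0$ and $d\gamma=\langle\eta,d\xi\rangle$.

If (b) holds with polynomial $q$, then $q=e_\lambda h+O(|z|^3)$. We parameterize $M$ and $\gamma$ by
$$\eta=\nabla q(z),\qquad\xi=z-\lambda\eta,\qquad\gamma=q(z)-\tfrac\lambda2|\eta|^2.$$

If (a) holds, let $y(z)=(\xi^0,\eta^0)$ be the point of $\Gamma$ with $Z(y(z))=z$. By Theorem 2.3,
$$(x,v)=y(z)+o(|z|),\qquad f(x)=e_\lambda f(z)-\tfrac\lambda2|v|^2=h(\xi^0)+o(|z|^2).$$
Since $x_V=o(|z|)$, the polynomial $w\mapsto\pi(w)-h(w_U)$ is $o(|z|^2)$ at the points $x_U+v_V=Y(y(z))+o(|z|)$. Letting $z\to0$ along rays shows that it has no terms of degree below $3$. We parameterize $M$ and $\gamma$ by
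$$\xi=w_U-(\nabla\pi(w))_V,\qquad\eta=(\nabla\pi(w))_U+w_V,\qquad\gamma=\pi(w)+\langle\eta_V,\xi_V\rangle.$$
In both cases, differentiation confirms the required properties.

Both $Z$ and $Y$ are charts of $M$ near $0$. The formulas
$$q(Z(\xi,\eta))=\gamma+\tfrac\lambda2|\eta|^2,\qquad\pi(Y(\xi,\eta))=\gamma-\langle\eta_V,\xi_V\rangle$$
therefore define $\mathcal C^\infty$ functions near $0$, one of which is the given polynomial. Their gradients are $\nabla q=\eta$ and $\nabla\pi=\eta_U-\xi_V$. Put
$$D(z)=e_\lambda f(z)-q(z),\qquad W(z)=f(x)-\langle v_V,x_V\rangle-\pi(x_U+v_V).$$
Since $M$ is tangent to $\Gamma$, we have $D(z)=o(|z|^2)$. Since $q$ and $\pi$ may be replaced by Taylor polynomials of high degree, it remains to show that $D=o(|z|^m)$ if and only if $W=o(|z|^m)$.

Let $(\xi,\eta)\in M$ have $Z(\xi,\eta)=z$, and put $p=\nabla D(z)$. Then $v=\eta+p$ and $x=\xi-\lambda p$, so
$$\begin{aligned}f(x)-\gamma&=D(z)-\lambda\langle\eta,p\rangle+O(|p|^2),\\\langle v_V,x_V\rangle-\langle\eta_V,\xi_V\rangle&=\langle\xi_V,p_V\rangle-\lambda\langle\eta_V,p_V\rangle+O(|p|^2),\\\pi(x_U+v_V)-\pi(\xi_U+\eta_V)&=-\lambda\langle\eta_U,p_U\rangle-\langle\xi_V,p_V\rangle+O(|p|^2).\end{aligned}$$
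When the last two lines are subtracted from the first, the terms linear in $p$ cancel. Hence, for some $C>0$,
$$|W-D|\le C|\nabla D|^2\quad\text{near }0.\tag{4.1}$$

If $D=o(|z|^m)$, then (4.1) and Lemma 2.5 give $W=o(|z|^m)$.

Conversely, suppose $W=o(|z|^m)$. Let $z'$ maximize $|D|-\frac1{4C}|\cdot-z|^2$ over $B(z,|z|)$. For small $z\ne0$, this point is interior because $D=o(|\cdot|^2)$. It also maximizes one of the functions $\pm D-\frac1{4C}|\cdot-z|^2$, so $|\nabla D(z')|=|z'-z|/2C$. By (4.1),
$$|D(z)|\le|D(z')|-\frac{|z'-z|^2}{4C}=|D(z')|-C|\nabla D(z')|^2\le|W(z')|=o(|z|^m).\qquad∎$$

At infinite order, the proximal mapping rejoins the list of equivalences.

**Corollary 4.4.** *Let $f$ satisfy* (S) *and let $\lambda\in(0,1/r)$. Then the following are equivalent:*

(a) *condition* (a) *of Theorem 4.3 holds for every $m>2$;*

(b) *$e_\lambda f$ has Taylor expansions of all orders at $0$;*

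(c) *$P_\lambda f$ has Taylor expansions of all orders at $0$.*

**Proof.** Theorem 4.3 gives the equivalence of (a) and (b). If $e_\lambda f=q+o(|z|^m)$ with $q$ a polynomial, then $P_\lambda f=I-\lambda\nabla q+o(|z|^{m/2})$ by Lemma 2.5. Conversely, a Taylor expansion of $P_\lambda f$ of order $m-1$ yields one of $e_\lambda f$ of order $m$, through the formula
$$e_\lambda f(z)=\lambda^{-1}\int_0^1\langle tz-P_\lambda f(tz),z\rangle\,dt.\qquad∎$$
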